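# The Price of Uniform Last-Iterate Guarantees in Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has a uniform last-iterate (ULI) guarantee if, with high probability, every arm it plays is near-optimal, at a rate that improves with time. For multi-armed bandits, linear bandits and tabular MDPs, Liu, Li, Wang and Yang (2024) obtained the rate $t^{-1/2}$, which is what $\sqrt T$ regret gives on average. We show that this agreement fails for stochastic convex bandits, and we find the exact exponent. For Lipschitz losses, the optimal ULI rate is $t^{-1/2}$ in dimension one, $t^{-2/5}$ in dimension two and $t^{-1/3}$ in every higher dimension, up to logarithms. For smoothness of order $\beta$, the exponent is $\beta/(2\beta+\min\{1,(d-1)/2\})$. For $d\ge2$ the lower bound is pathwise: every algorithm has a fixed loss on which it almost surely violates a given faster power rate infinitely often. For $d\ge3$, one polynomial-time algorithm attains the optimal exponent for all $\beta$ at once, together with $\sqrt T$ regret. In dimension two, and only there, optimal ULI and optimal regret are incompatible, and we determine the whole trade-off.

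## 1 Introduction

Regret and PAC bounds limit how often a learner plays badly, but not when. A dose-finding trial with small regret may still harm a patient who enrolls late. The uniform last-iterate (ULI) guarantee of Liu et al. (2024) excludes this. It requires that, with high probability, the arm played in every round $t$ has suboptimality at most a decreasing function $F(t)$.

Liu et al. obtained $F(t)=\widetilde O(t^{-1/2})$ in each problem they studied. In those problems, protecting every round costs nothing in the exponent. They separated ULI from the uniform-PAC criterion of Dann et al. (2017) for particular optimistic algorithms, rather than for a learning problem. Their positive results all rest on elimination. This leaves two basic questions:

1. *Is there a natural problem in which every learner pays a polynomial price for ULI?*
2. *If so, what is the best rate, and does elimination attain it?*

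We answer both for stochastic convex bandits, where the optimal regret is of order $\sqrt T$ in every dimension (Agarwal et al., 2011). The optimal ULI rates, up to logarithms, are as follows.

| Convex losses | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Lipschitz | $t^{-1/2}$ | $t^{-2/5}$ | $t^{-1/3}$ |
| Lipschitz gradient | $t^{-1/2}$ | $t^{-4/9}$ | $t^{-2/5}$ |
| Smoothness $\beta\ge1$ | $t^{-1/2}$ | $t^{-2\beta/(4\beta+1)}$ | $t^{-\beta/(2\beta+1)}$ |

Our contributions are the following.

- We prove a lower bound for all algorithms. For $d\ge2$, no finite amount of smoothness allows the rate $t^{-1/2}$. This holds even if the guarantee may start at a random, instance-dependent time and need only hold with positive probability.
- We give a polynomial-time algorithm with ULI exponent $\beta/(2\beta+1)$ that does not know $\beta$. It also has $\widetilde O(\sqrt T)$ regret and uniform-PAC complexity $\widetilde O(\gamma^{-2})$ at accuracy $\gamma$. Hence convex bandits separate ULI from uniform-PAC at the level of the problem.
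- We find the exact rate of elimination. It is optimal for $d\le3$, suboptimal for $d\ge4$, and its exponent tends to zero as $d$ grows.
- We determine all achievable pairs of ULI and regret exponents. For example, for Lipschitz losses in the plane, the optimal ULI rate forces regret exponent $3/5$.

**Related work.** Algorithms with $\sqrt T$ regret for convex bandits include those of Agarwal et al. (2011) and Bubeck et al. (2017); see Lattimore (2024) for a survey. Their regret bounds do not control individual plays. Gradient methods with one-point estimates have average rate $t^{-1/4}$ for Lipschitz losses (Flaxman et al., 2005) and $t^{-1/3}$ for smooth losses (Saha and Tewari, 2011). Hu et al. (2016) prove barriers for methods that use only such gradient estimates. Our barrier applies to every method. It is specific to bandit feedback, since with stochastic gradients the last iterate converges at rate $\widetilde O(t^{-1/2})$ (Harvey et al., 2019).

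The closest separation we know is in zero-sum games with bandit feedback. There, uncoupled players have slower last iterates than averages (Fiegel et al., 2025; see also Maiti et al., 2026). Our problem has one learner and no such restriction. Cautious outward exploration appears in safe optimization (Sui et al., 2015), and the tension between speed and overshoot appears in bandits with monotone arm sequences (Chen, 2021). Other borrowed tools are credited where they are used.

## 2 Preliminaries

### 2.1 Framework

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. The arm set $X\subseteq B$ is compact and convex, and contains a known ball with center $o$ and radius $r$. The loss $f:X\to\mathbb R$ is convex and unknown. In round $t$ the learner plays $x_t\in X$ and observes $f(x_t)$ plus conditionally $1$-subgaussian noise. Write $\Delta(x)=f(x)-\min_X f$ for the gap of $x$, and $\Delta_t=\Delta(x_t)$. All lower bounds use $X=B$ and independent standard Gaussian noise.

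**Smoothness.** For $\beta\ge1$ let $k=\lceil\beta\rceil-1$. Define $\|f\|_\beta$ as the least $L$ such that, on every unit-speed segment in $X$, the function $f$ is $L$-Lipschitz and has a $k$-th derivative that is $(\beta-k)$-Hölder with constant $L$. Let $\mathcal F_\beta$ be the class of convex $f$ with $\|f\|_\beta\le1$. Thus $\mathcal F_1$ is the class of $1$-Lipschitz convex functions, and all gaps are at most $2$. We write
$$q=2+\frac1\beta,\qquad p=2+\frac{d-1}{2\beta}.$$

### 2.2 Performance Metrics

The regret is $R_T=\sum_{t\le T}\Delta_t$. A uniform-PAC bound controls $N_\gamma=\#\{t:\Delta_t>\gamma\}$ for all $\gamma$ simultaneously.

**Definition 2.1** (Liu et al., 2024). An algorithm has a ULI guarantee with envelope $F$ at confidence $\delta$ if $\mathbb P(\forall t:\Delta_t\le F(t))\ge1-\delta$ on every instance.

As in their treatment of bandits, $\Delta_t$ is the gap of the arm actually played. It is not averaged over the learner's randomization.

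The notation $\widetilde O$ hides powers of logarithms and factors depending on $d$, $\beta$ and the exponents. Call $(\kappa,\rho)\in(0,\infty)^2$ *achievable* if, for every $\delta$, some algorithm has the following property. On each $f\in\mathcal F_\beta$, with probability at least $1-\delta$, it satisfies $\Delta_t=\widetilde O(t^{-\kappa})$ and $R_t=\widetilde O(t^\rho)$ for all $t$.

### 2.3 Main Result

**Theorem 2.2.** *Let $X=B$, $d\ge1$, $\beta\ge1$, and*
$$\kappa^\star=\frac{\beta}{2\beta+\min\{1,(d-1)/2\}}.$$

- *If $d\ne2$, then $(\kappa,\rho)$ is achievable if and only if $\kappa\le\kappa^\star$ and $\rho\ge\frac12$.*
- *If $d=2$, then $(\kappa,\rho)$ is achievable if and only if $\kappa\le\kappa^\star$ and $\rho\ge\max\{\frac12,\frac{2\beta+1}{2\beta}\kappa\}$.*

The next three sections state the bounds behind this theorem. All proofs are in the appendix.

## 3 Achieving the Optimal ULI Rate in Dimension Three and Higher

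**High-level idea.** A cutting-plane method needs few evaluations, but it may ask for them at bad arms. We therefore run it on another function, which can be evaluated using good arms only.

Suppose that $x$ is an interior point with $\Delta(x)\le\epsilon$. For $y\in\mathbb R^d$ define
$$s(y)=\max\{s\ge0:\ x+sy\in X,\ f(x+sy)\le f(x)+\epsilon(1-s)\},\qquad \varphi(y)=1/s(y).\tag{1}$$
This is a radial reformulation in the sense of Renegar (2016) and Grimmer (2018). The function $\varphi$ is convex, and minimizing it minimizes $f$.

To evaluate $\varphi(y)$, we walk outward along the ray so slowly that a full walk takes about $\epsilon^{-2}$ rounds. A change-detection test in the style of Lorden (1971) stops the walk. If a Lipschitz loss reaches gap $h$, then it exceeded $h/2$ for about $h\epsilon^{-2}$ rounds. The test fires after about $h^{-2}$ such rounds, so $h^3\lesssim\epsilon^2\approx1/t$. A smoother loss rises more gradually and is caught earlier.

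The walk estimates $\varphi$ with small relative error. The next lemma shows that this suffices. It matters that the required precision depends only logarithmically on the conditioning $G$.

**Lemma 3.1.** *There is an absolute constant $c_1$ with the following property. Let $G\ge2$ and $\Lambda=(2d\log(eG))^{c_1}\ge16$. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with a minimizer in $2B$ and $\frac12\le\varphi(y)\le G(1+|y|)$. A randomized procedure makes at most $\Lambda$ queries, all of norm at most $e^\Lambda$, and uses $\mathrm{poly}(\Lambda)$ arithmetic operations. If each answer lies in $[\varphi(y)/(1+1/\Lambda),\varphi(y)]$, possibly chosen adaptively, then with probability at least $\frac12$ some query satisfies $\varphi(y)\le\frac{17}{16}\min\varphi$.*

> **Algorithm 1: Radial search**
>
> Set $x=o$. For phases $m=1,2,\dots$:
> 1. Set $\epsilon=\epsilon_m=2^{2-m}$, $G=2^m/r$ and $\eta=1/(6\Lambda)$, with $\Lambda$ from Lemma 3.1. Set $\ell=\lceil c_2\log(2^md/(r\delta))\rceil$ for a large absolute constant $c_2$.
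> 2. Play $x$ for $\lceil2\ell/(\eta\epsilon)^2\rceil$ rounds. Let $\hat f$ be the average observation.
> 3. Run the procedure of Lemma 3.1 independently $\ell$ times, answering each query $y$ with $1/\mathrm{Walk}(y)$.
> 4. Let $y$ be the query with the largest output $\hat s$ of Walk. Put $x'=x+\hat sy/(1+6\eta)$ and update $x\leftarrow(1-\epsilon/8)x'+(\epsilon/8)o$.

> **Algorithm 2: Walk$(y)$**
>
> Set $\nu=\eta^3\epsilon^2/(4\ell)$ and $s_i=(1+\nu)^i/(G(1+|y|))$. For $i=1,2,\dots$:
> 1. If $s_i>2$ or $x+s_iy\notin X$, return $s_i$.
> 2. Play $x+s_iy$, observe $Y_i$, and set $Z_i=Y_i-\hat f-\eta\epsilon+\epsilon(s_i-1)$.
> 3. If $Z_{i-j+1}+\dots+Z_i>\sqrt{2j\ell}$ for some $1\le j\le i$, return $s_i$.

**Theorem 3.2.** *Let $L(t)=(2d\log(4t/(r\delta)))^{c}$ for a large absolute constant $c$. For every $d\ge1$ and $f\in\mathcal F_1$, with probability at least $1-\delta$, Algorithm 1 satisfies:*

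1. *$\Delta_t\le C_\beta\,(L(t)/t)^{\beta/(2\beta+1)}$ for all $t$ and all $\beta$ such that $f\in\mathcal F_\beta$;*
2. *$N_\gamma\le L(1/\gamma)/\gamma^2$ for all $\gamma\in(0,1]$;*
3. *$R_T\le L(T)\sqrt T$ for all $T$.*

*Its first $t$ rounds use $\mathrm{poly}(t,L(t))$ arithmetic operations and membership tests for $X$.*

## 4 Achieving the Optimal ULI Rate in Dimensions One and Two

### 4.1 Main Algorithm and Main Results

**High-level idea.** In low dimension the learner can afford to keep a convex active set that contains a minimizer $x^\star$ and only good arms. To shrink this set, we place viewpoints on a surrounding sphere. For each viewpoint we find a good arm that is almost as close to it as $x^\star$ is.

If the viewpoints are $\sqrt w$-dense, then the convex hull of these arms passes within $O(w)$ of $x^\star$. This adapts the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975).

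We use a subroutine $\mathrm{Opt}(K,\alpha)$ that plays $\widetilde O(\alpha^{-2})$ arms of a compact convex set $K$. It returns $(a,v)$ with $a\in K$, $f(a)\le\min_Kf+\alpha$ and $|v-f(a)|\le\alpha$. Appendix D derives it from Algorithm 1. The constant $A_\beta$ below comes from Lemma A.1.

> **Algorithm 3: Convex elimination**, with inputs $\beta$ and $\kappa\in(0,1/p]$
>
> Set $X_1=X$. For $m=1,2,\dots$:
> 1. Set $\epsilon=\epsilon_m=2^{2-m}$, $\alpha=\epsilon/32$ and $w=\epsilon^{1/\beta}/(8dA_\beta)$. By John's theorem, choose affine coordinates in which $B/d\subseteq X_m\subseteq B$. Measure distances in these coordinates.
> 2. Let $(a_0,v_0)=\mathrm{Opt}(X_m,\alpha)$. Take a $\sqrt w$-net $Z$ of the sphere of radius $3$, of size $O(w^{-(d-1)/2})$.
> 3. For each $z\in Z$, bisect $[1,4]$ until its length is at most $w$. Accept a midpoint $R$ if $K=X_m\cap(z+RB)$ is nonempty and $\mathrm{Opt}(K,\alpha)$ returns $v\le v_0+3\alpha$. An accepted midpoint becomes the upper end, and a rejected one becomes the lower end. Let $a_z$ be the arm returned at the last acceptance, or $a_0$ if there was none.
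> 4. Run Algorithm 1 on $X_m$ for $\lceil\epsilon^{-1/\kappa}\rceil$ rounds, normalized as in Appendix D.
> 5. Let $X_{m+1}$ consist of the points of $X_m$ within $2w$ of $\mathrm{conv}\{a_z:z\in Z\}$.

**Theorem 4.1.** *For $f\in\mathcal F_\beta$, with probability at least $1-\delta$, Algorithm 3 satisfies $\Delta_t=\widetilde O(t^{-\kappa})$ and $R_t=\widetilde O(\sqrt t+t^{(p-1)\kappa})$ for all $t$.*

### 4.2 Lower Bound for Elimination Algorithms

In the elimination framework of Liu et al. (2024), the active set contains an optimal arm and only near-optimal arms. Theorem 4.1 gives the best exponent within that framework.

**Proposition 4.2.** *Suppose that before round $t$ an algorithm names a set $\mathcal A_t\subseteq B$. Suppose that on every $f\in\mathcal F_\beta$, with probability at least $3/4$, this set contains a minimizer and only arms of gap at most $F(t)$. Then $F(t)\ge c_{d,\beta}\,t^{-1/p}$.*

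For $d\ge4$ we have $1/p<\kappa^\star$. Thus playing only good arms is strictly easier than maintaining such a set.

## 5 Lower Bounds for All Algorithms

**High-level idea.** Suppose the loss looks flat. A tiny slope may become visible much later and force the learner into one of about $w^{-(d-1)/2}$ disjoint caps of depth $w$. Any cap may hide a steep wall at an unknown depth.

A play that respects the envelope can enter a wall only to depth about $F(t)^{1/\beta}$. It therefore tests an interval of wall positions of that length, and gains at most $F(t)^2$ information about each. To clear one cap, the sum of $F(t)^q$ over visits to it must be of order $w$. If $\sum_tF(t)^q$ is finite, the learner cannot wait for the slope. It must clear every cap in advance.

**Theorem 5.1.** *Let $F$ be positive and nonincreasing. Suppose that either $d\ge3$ and $\sum_tF(t)^{2+1/\beta}<\infty$, or $d=2$ and $F(t)=o(t^{-2\beta/(4\beta+1)})$. Then for every algorithm there is $f\in\mathcal F_\beta$ such that*
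$$\mathbb P_f\big(\Delta_t>F(t)\text{ for infinitely many }t\big)=1.$$

In particular, the theorem applies to $F(t)=t^{-\kappa^\star}/\log(et)$ for every $d\ge2$. In the plane, clearing all caps in advance is possible, but it costs regret.

**Theorem 5.2.** *Let $d=2$, $\kappa>\beta/(2\beta+1)$ and $A,\rho>0$. Suppose that on every $f\in\mathcal F_\beta$, with probability at least $2/3$, an algorithm satisfies $\Delta_t\le At^{-\kappa}$ and $R_t\le At^\rho$ for all $t$. Then $\rho\ge\frac{2\beta+1}{2\beta}\kappa$.*

## 6 Conclusions and Future Work

For convex bandits in dimension at least two, protecting every round has a polynomial price. We determined that price for every dimension and smoothness, together with its effect on regret. Three questions remain.

- Our bounds match in the exponent of $t$ only. The polynomial in $d$ and the logarithms in Theorem 3.2 are not optimized.
- The hard instances have nearly flat regions. The optimal rate for strongly convex, nonsmooth losses is not determined here.
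- Is there a complexity measure that gives the ULI rate for a general class of losses?

# Appendix

## A Supporting Lemmas

**Lemma A.1.** *There is $A_\beta\ge2$ such that the following holds. If $f\in\mathcal F_\beta$ oscillates by at most $R>0$ on a segment $[x,x']\subseteq X$, then $g(\lambda)=f(x+\lambda(x'-x))$ is $A_\beta R^{1-1/\beta}$-Lipschitz on $[0,1]$.*

*Proof.* The function $g$ is $2$-Lipschitz, which settles the cases $\beta=1$ and $R\ge1$. Otherwise, fix $\lambda$ and a subinterval of length $h=R^{1/\beta}$ containing it. Let $P$ be the Taylor polynomial of $g$ at $\lambda$, of degree $k=\lceil\beta\rceil-1$. On the subinterval $|g-P|\le(2h)^\beta$, so $P$ oscillates by at most $(1+2^{\beta+1})R$. Markov's inequality for polynomials gives $|g'(\lambda)|=|P'(\lambda)|\le k^2(1+2^{\beta+1})R/h$. ∎

**Change of measure.** Let $\tau$ be a bounded random round such that $\{\tau=t\}$ is determined by the history through the choice of $x_t$. Under Gaussian noise, the chain rule and Pinsker's inequality show that the laws of the history through $x_\tau$ satisfy
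$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_g)=\tfrac12\,\mathbb E_f\sum_{t<\tau}(f(x_t)-g(x_t))^2,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{2}$$

**Caps.** For a unit vector $v$ and $w\in(0,\frac12]$, the cap of depth $w$ is $C(v,w)=\{x\in B:\langle v,x\rangle\ge1-w\}$. It lies within distance $\sqrt{2w}$ of $v$. By packing the sphere, $B$ contains $\Omega(w^{-(d-1)/2})$ disjoint caps of depth $w$. For small $w$, so does any fixed cap, with a constant depending on that cap.

For $b\ge\frac12$, the function $(\langle v,\cdot\rangle-b)_+^\beta$ is convex. Its sup norm and its seminorm $\|\cdot\|_\beta$ on $B$ are bounded in terms of $\beta$ alone.

## B Proof of Lemma 3.1

Let $\varphi^\star=\min\varphi$ and $Y=\{y\in3B:\varphi(y)\le\frac{33}{32}\varphi^\star\}$. Since $\varphi\le4G$ on $3B$, convexity shows that $Y$ contains a ball of radius $1/(256G)$.

We use the shallow-cut ellipsoid method (Grötschel et al., 1988, Chapter 3). For a unit vector $n$, the set $\{y\in B:\langle n,y\rangle\le1/(4d)\}$ lies in an explicit ellipsoid inside $3B$, of volume at most $e^{-\Omega(1/d)}\mathrm{vol}(B)$. Start from $3B$. After $K=O(d^2\log(eG))$ cuts, the volume is smaller than that of $Y$.

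All ellipsoids lie in $3\cdot4^KB$. Hence, for some integer $K'=O(K)$, any two answers at points of these ellipsoids have ratio at most $2^{K'}$. We describe one cut, in coordinates where the current ellipsoid is $B$.

**Step 1: find a neighborhood with controlled values.** Put $\tau=1/(4dK')$. For $k=0,\dots,K'$, query the points $\pm k\tau e_i$, and let $M_k$ be the largest answer. Some $k<K'$ has $M_{k+1}\le2M_k$. Let $z_0$ attain $M_k$, and put $M=\varphi(z_0)\ge M_k$.

By convexity, $\varphi\le3M$ on the $\ell_1$-ball of radius $(k+1)\tau$. That ball contains $z_0+[-2a,2a]^d$, where $a=\tau/(2d)$. Since $\varphi\ge0$, all subgradients on $z_0+[-a,a]^d$ have $\ell_1$-norm at most $3M/a$.

**Step 2: estimate a gradient.** We take finite differences at a random point, following Lee et al. (2018). Put $b=a/204$ and $h=ab/(1200dK)$. Draw $z$ uniformly from $z_0+[-b,b]^d$. Almost surely $g=\nabla\varphi(z)$ exists. Let $\hat g$ be the vector of forward differences with step $h$, computed from the answers.

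By convexity, $(\varphi(z+he_i)-\varphi(z))/h-g_i\ge0$. Its integral over the $i$-th coordinate of $z$ consists of two boundary terms, each of size at most $(3M/a)h/2$. Its mean is therefore at most $3Mh/(2ab)$. The sum over $i$ has mean at most $M/(800K)$, so it exceeds $M/400$ with probability at most $1/(2K)$.

The errors in the answers add at most $3dM/(\Lambda h)$, which is at most $M/400$ for large $c_1$. Thus, with probability at least $\frac12$, we have $|\hat g-g|\le M/200$ in all $K$ steps.

**Step 3: cut.** Cut with $n=\hat g/|\hat g|$, or with any unit vector if $\hat g=0$. Suppose that $Y\subseteq B$, that the estimate is accurate, and that $M>\frac{17}{16}\varphi^\star$. Then $\varphi\le\frac{33}{34}M$ on $Y$, while $\varphi(z)\ge M-3Mb/a=\frac{67}{68}M$. For $y\in Y$,
$$\langle\hat g,y-z\rangle\le\varphi(y)-\varphi(z)+2|\hat g-g|\le-\frac M{68}+\frac M{100}<0 .$$
So $\hat g\ne0$. Since $|z|\le1/(4d)$, the cut preserves $Y$.

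By the volume bound, this cannot happen in all $K$ steps. Hence some $z_0$ has $\varphi(z_0)\le\frac{17}{16}\varphi^\star$. The procedure makes $O(dKK')$ queries, and the remaining claims hold for large $c_1$. ∎

## C Proof of Theorem 3.2

We show inductively that each phase starts with
$$\Delta(x)\le\epsilon\quad\text{and}\quad x+G^{-1}B\subseteq X,\qquad\text{where }G^{-1}=r\epsilon/4.\tag{3}$$
This holds for $m=1$. Fix a phase in which (3) holds.

### C.1 The radial function

The function $\varphi(y)$ in (1) is the gauge, at $(y,1)$, of the convex set
$$\{(z,s):x+z\in X,\ f(x+z)+\epsilon s\le f(x)+\epsilon\},$$
which contains the origin. So $\varphi$ is convex. Put $s^\star=1+\Delta(x)/\epsilon\in[1,2]$. By (1) and convexity,
$$\Delta(x+sy)\le\epsilon(s^\star-s)\qquad\text{for }0\le s\le s(y).\tag{4}$$
Hence $s(y)\le s^\star$. Equality holds at $y=(x^\star-x)/s^\star\in2B$, where $x^\star$ minimizes $f$.

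The starting value $s_0$ of the walk satisfies $s_0|y|\le G^{-1}\le\epsilon/4$ and $s_0\le\frac12$. So $s(y)\ge s_0$. Therefore $\varphi$ meets the hypotheses of Lemma 3.1, with $\min\varphi=1/s^\star$.

### C.2 The good event

A walk lasts $O(\Lambda/\nu)$ rounds, so the phase lasts at most $n_m=O(\ell^2\Lambda^5/\epsilon^2)$ rounds. Let $\mathcal E$ be the event that, for every $j$, the noise over any $j$ consecutive rounds of the phase has sum at most $\sqrt{2j\ell}$ in absolute value. Given the earlier phases, $\mathcal E$ fails with probability at most $2n_m^2e^{-\ell}$. On $\mathcal E$ we have $|\hat f-f(x)|\le\eta\epsilon$.

**Lemma C.1.** *On $\mathcal E$, every call of Walk$(y)$ has the following properties.*

1. *Its output satisfies $s(y)\le\hat s\le(1+6\eta)s(y)$.*
2. *For $4\epsilon\le\gamma\le2$, it makes at most $132\ell/\gamma^2$ plays of gap at least $\gamma$.*
3. *If $f\in\mathcal F_\beta$, all its plays have gap at most $C_\beta\epsilon^{2/q}$.*

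*Proof.* Let $\psi(s)=(f(x+sy)-f(x))/\epsilon+s-1$. This function is convex and $\psi(0)=-1$, so it increases once it is positive. Apart from the noise of its round, $Z_i$ lies in $[\epsilon\psi(s_i)-2\eta\epsilon,\ \epsilon\psi(s_i)]$.

Fix $u\ge4\eta\epsilon$. The plays with $\epsilon\psi(s_i)\ge u$ form a final run of the walk. After $j$ of them, their $Z_i$ sum to at least $ju/2-\sqrt{2j\ell}$. This triggers the test once $j>32\ell/u^2$. Hence
$$\#\{\text{plays with }\epsilon\psi(s_i)\ge u\}\le32\ell/u^2+1.\tag{5}$$

*Part 1.* If the test fires, some played index has $\psi>0$, so $\hat s>s(y)$. The other two stopping conditions also give $\hat s>s(y)$.

If some played $s_i$ exceeds $s(y)$, then $\psi(s(y))=0$, and convexity gives $\psi(s_i)\ge s_i/s(y)-1$. By (5), at most $n=2\ell/(\eta\epsilon)^2+1$ plays have $s_i\ge(1+4\eta)s(y)$. Since $\nu(n+1)\le\eta$,
$$\hat s\le(1+4\eta)(1+\nu)^{n+1}s(y)\le(1+6\eta)s(y).$$

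*Part 2.* We have $\Delta(x+s_iy)\le\epsilon\psi(s_i)+2\epsilon$. Apply (5) with $u=\gamma/2$.

*Part 3.* Suppose that a play has gap $h=\Delta(x+s_iy)\ge8\epsilon$. By convexity, $f$ oscillates by at most $h$ on $[x,x+s_iy]$. Since $s_{i-j}/s_i\ge1-j\nu$, Lemma A.1 gives
$$\Delta(x+s_{i-j}y)\ge h/2\qquad\text{for }0\le j\le h^{1/\beta}/(2A_\beta\nu).$$
An index $i-j\le0$ would have gap at most $\epsilon+\epsilon/4<h/2$. So all these indices were played. Part 2 now gives $h^{1/\beta}/(2A_\beta\nu)\le528\ell/h^2$, and thus $h^q\le264A_\beta\epsilon^2$. Gaps below $8\epsilon$ satisfy the claim because $\epsilon\le2$ and $q>2$. ∎

### C.3 Completing the proof

On $\mathcal E$, all answers have the accuracy required by Lemma 3.1. Apply that lemma to answers clipped to the required interval, which agree with the real answers on $\mathcal E$. Outside a further event of probability $2^{-\ell}$, the largest output satisfies $\hat s\ge\frac{16}{17}s^\star$.

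Then $s=\hat s/(1+6\eta)$ satisfies $s\le s(y)$ and $s\ge(\frac{16}{17})^2s^\star\ge s^\star-\frac14$. By (4), $\Delta(x')\le\epsilon/4$. Mixing with $o$ adds at most $\epsilon/4$ to the gap and provides a ball of radius $r\epsilon/8$ inside $X$. This proves (3) for the next phase.

For large $c_2$, we have $2n_m^2e^{-\ell}+2^{-\ell}\le\delta2^{-m}$. So all phases succeed with probability at least $1-\delta$. We work on that event.

**ULI.** Let round $t$ lie in phase $m$. Step 2 makes phase $i$ last at least $\epsilon_i^{-2}$ rounds, so $m=O(\log(2t))$. Therefore $t\le\sum_{i\le m}n_i\le L(t)/\epsilon_m^2$. Lemma C.1(3) and (3) give the first claim.

**Uniform-PAC.** The phases with $4\epsilon_m>\gamma$ have total length at most $\gamma^{-2}$ times a polynomial in $d$ and $\log(4/(r\delta\gamma))$. By Lemma C.1(3) with $\beta=1$, only $O(\log(2/\gamma))$ phases contain a play of gap above $\gamma$. Each such phase with $4\epsilon_m\le\gamma$ has at most $\ell\Lambda$ walks, and Lemma C.1(2) applies to each. This gives the second claim.

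**Regret.** Gaps at most $T^{-1/2}$ contribute at most $\sqrt T$. The other gaps contribute at most $\sum_\gamma2\gamma N_\gamma$, summed over powers of two in $[T^{-1/2}/2,1]$. Enlarging $c$ gives the third claim.

The operation count follows from Lemma 3.1 and the bound on $m$. ∎

## D Omitted Details of Section 4

### D.1 Proof of Theorem 4.1

**The subroutines.** Let $K\subseteq X$ be nonempty, compact and convex. If it is a point, there is nothing to optimize. Otherwise, John's theorem gives coordinates on its affine hull in which $B/d\subseteq K\subseteq B$. In these coordinates $f/d$ is $1$-Lipschitz, so Algorithm 1 applies to $f/d$ with $r=1/d$.

To implement $\mathrm{Opt}(K,\alpha)$, run it until $\epsilon_m\le\alpha/d$. Take the current base point, and estimate its loss by repeated plays. By (3), this uses $\widetilde O(\alpha^{-2})$ rounds and has the required accuracy.

In phase $m$ of Algorithm 3, divide the failure probability $\delta2^{-m}$ equally among the possible subroutine calls. Assume from now on that they all succeed.

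Fix a minimizer $x^\star$. We prove inductively that $x^\star\in X_m$ and $\Delta\le\epsilon_m$ on $X_m$. This holds for $m=1$.

**Step 1: the bisection.** We have $v_0-f(x^\star)\in[-\alpha,2\alpha]$. So every midpoint $R\ge|z-x^\star|$ is accepted, and every accepted arm has gap at most $6\alpha$. The lower end of the interval stays below $|z-x^\star|$. Hence
$$\Delta(a_z)\le\epsilon/4,\qquad|z-a_z|\le|z-x^\star|+w.\tag{6}$$

**Step 2: the minimizer survives.** Let $H=\mathrm{conv}\{a_z\}$, and suppose that $D=\mathrm{dist}(x^\star,H)>0$. Choose a unit vector $n$ with $\langle x^\star-a,n\rangle\ge D$ for all $a\in H$. The ray from $x^\star$ in direction $n$ meets the sphere of radius $3$ after distance at least $2$. Pick $z\in Z$ within $\sqrt w\le1$ of that point, and put $b=\langle z-x^\star,n\rangle\ge1$. Then
$$|z-x^\star|\le\sqrt{b^2+w}\le b+w/2,\qquad|z-a_z|\ge b+D.$$
With (6), this gives $D\le3w/2$. So $x^\star\in X_{m+1}$.

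**Step 3: the surviving arms are good.** Let $f$ be differentiable at an interior point $x$ of $X_m$. Lemma A.1 gives $|\langle\nabla f(x),x'-x\rangle|\le A_\beta\epsilon^{1-1/\beta}$ for every $x'\in X_m$. This inequality is invariant under affine changes of coordinates.

Taking $x'=\pm u/d$ for unit vectors $u$ shows that $f$ is $dA_\beta\epsilon^{1-1/\beta}$-Lipschitz on $X_m$ in the coordinates of the phase. By (6) and convexity, gaps on $H$ are at most $\epsilon/4$. So gaps on $X_{m+1}$ are at most $\epsilon/4+2wdA_\beta\epsilon^{1-1/\beta}=\epsilon/2$. This completes the induction.

**Step 4: the rates.** The calls to Opt in phase $m$ take $\widetilde O(w^{-(d-1)/2}\epsilon_m^{-2})=\widetilde O(\epsilon_m^{-p})$ rounds. Since $1/\kappa\ge p$, the phase length lies between $\epsilon_m^{-1/\kappa}$ and $\widetilde O(\epsilon_m^{-1/\kappa})$.

For $t$ in phase $m$, it follows that $\epsilon_m^{-1}\le2t^\kappa$ and $\Delta_t\le\epsilon_m=\widetilde O(t^{-\kappa})$. The calls to Opt contribute regret $\sum_{i\le m}\widetilde O(\epsilon_i^{1-p})=\widetilde O(t^{(p-1)\kappa})$. The $O(\log(2t))$ other runs of Algorithm 1 contribute $\widetilde O(\sqrt t)$. ∎

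### D.2 Proof of Proposition 4.2

For a unit vector $v$ and $\theta\in(0,1]$, the loss $-\theta\langle v,\cdot\rangle$ has the unique minimizer $v$. Letting $\theta\to0$ in (2) shows that $\mathbb P_0(v\in\mathcal A_t)\ge3/4$ under the zero loss.

Take $J=\Omega(w^{-(d-1)/2})$ disjoint caps of depth $w$. Under the zero loss, one of them, $C(v,w)$, receives at most $t/J$ visits in expectation before round $t$. Let $g=a(\langle v,\cdot\rangle-1+w)_+^\beta$, with $a=a(\beta)\le1$ chosen so that $g\in\mathcal F_\beta$.

By (2), the divergence between the two laws is at most $tw^{2\beta}/(2J)$. This is at most $1/8$ when $w^{\beta p}=c/t$ for a small constant $c$. Then $\mathbb P_g(v\in\mathcal A_t)\ge1/2$. Since $v$ has gap $aw^\beta$ under $g$, we get $F(t)\ge aw^\beta$. ∎

## E Omitted Details of Section 5

### E.1 The cost of clearing a cap

Fix an algorithm, a dimension $d\ge2$, and a positive nonincreasing $F$ with $\sum_tF(t)^q<\infty$. For a cap $C$ of depth $w$, define the *effort* spent on it by
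$$W_C=\sum_{t\ge1}\min\{F(t),w^\beta\}^q\,\mathbb 1\{x_t\in C\}.$$

**Lemma E.1.** *For each $\sigma\in(0,1)$ there is $c=c(\beta,\sigma)>0$ such that the following holds. Let $f$ be convex and Lipschitz, and suppose that its minimizers include a cap $C$ of depth $w$. Then there is a convex $g$ whose minimizers include a cap, with $\|g-f\|_\infty+\|g-f\|_\beta\le\sigma$ and*
$$\mathbb P_g(\forall t:\Delta_t\le F(t))\le\mathbb P_f(W_C\ge cw)+\sigma.$$

*Proof.* Write $C=C(v,w)$, $z=\langle v,x\rangle$ and $z_t=\langle v,x_t\rangle$.

**Step 1: the alternatives.** Choose $a=a(\beta,\sigma)\in(0,1]$ so that the two norms of $a(z-b)_+^\beta$ sum to at most $\sigma/2$ for all $b\ge\frac12$. Fix a $C^\infty$ convex function $\chi$ that vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$. For a horizon $T$, to be taken large at the end, put
$$u=\sigma w/8,\qquad\theta=4F(T)/u,\qquad\xi=\theta^{1/\beta}.$$
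Since $F^q$ is nonincreasing and summable, $T\theta^q\to0$ as $T\to\infty$.

For $b\in[1-w,1-w/2]$ define
$$D_b(z)=\theta\xi\,\chi\Big(\frac{z-b}{\xi}\Big)+a(z-b-2\xi)_+^\beta,\qquad g_b(x)=f(x)-\theta z+D_b(z).$$
The term $\theta z$ and the first term of $D_b$ have both norms $O(\theta+\theta\xi^{1-\beta})=O(\theta+\xi)$. So for large $T$, each $g_b$ meets the norm requirement.

The profile $-\theta z+D_b(z)$ is convex and is minimal on $[b+\xi,b+2\xi]$. For large $T$, the corresponding slab of $B$ lies in $C$, so it consists of minimizers of $g_b$. Since $d\ge2$, the slab contains a cap.

The gap of $x$ under $g_b$ is at least $\theta(b-z)_++a(z-b-2\xi)_+^\beta$. Put $\zeta_t=2\xi+(F(t)/a)^{1/\beta}$, and take $T$ so large that $\zeta_T<u/2$. If the learner respects $F$ under $g_b$, then
$$z_t\le b+\zeta_t\ \text{ for all }t,\qquad\text{and}\qquad|z_T-b|<u/2.\tag{7}$$

**Step 2: little effort gives little information.** Let $\mathbb Q$ be the law under $f-\theta z$. It does not depend on $b$. Let $W_t$ be the effort through round $t$. Let $\tau_b$ be the first $t$ at which $z_t>b+\zeta_t$, or $W_t\ge2cw$, or $t=T$.

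A round $t<\tau_b$ has $D_b(z_t)\ne0$ only if $x_t\in C$, $W_t<2cw$ and $0<z_t-b\le\bar\zeta_t$, where $\bar\zeta_t=\min\{\zeta_t,w\}$. In that case $D_b(z_t)\le\theta+\bar\zeta_t^{\,\beta}\le2\bar\zeta_t^{\,\beta}$. Given $z_t$, such values of $b$ fill an interval of length at most $\bar\zeta_t$. Moreover,
$$\bar\zeta_t^{\,2\beta+1}\le C_\beta\big(\theta^q+a^{-q}\min\{F(t),w^\beta\}^q\big).$$

Let $b$ be uniform on its range. By (2), the histories through $x_{\tau_b}$ satisfy
$$\mathbb E_b\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{g_b})\le\frac4w\,\mathbb E_{\mathbb Q}\sum_{t\le T}\bar\zeta_t^{\,2\beta+1}\mathbb 1\{x_t\in C,\ W_t<2cw\}\le4C_\beta\Big(\frac{T\theta^q}{w}+2ca^{-q}\Big).$$
Choose $c$, depending only on $\beta$ and $\sigma$, so that this is at most $\sigma^2/8$ for large $T$. The average total variation distance is then at most $\sigma/4$.

**Step 3: the learner cannot locate the wall.** By (7), success under $g_b$ implies the event
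$$\{W_{\tau_b}\ge2cw\}\ \cup\ \{\tau_b=T,\ |z_T-b|<u/2\},$$
which is determined by the history through $x_{\tau_b}$. We bound its probability under $\mathbb Q$.

The second event has probability at most $u/(w/2)=\sigma/4$ on average over $b$. For the first, fix $T_0$, independent of $T$, with $\sum_{t>T_0}F(t)^q<cw$. Then
$$\mathbb Q(W_T\ge2cw)\le\mathbb Q(W_{T_0}\ge cw)\le\mathbb P_f(W_C\ge cw)+\theta\sqrt{T_0}/2.$$
The last term is at most $\sigma/4$ for large $T$. Adding the three errors shows that some $g_b$ has the required property. ∎

### E.2 Proof of Theorem 5.1

**Some cap receives little effort.** In both cases of the theorem, $\sum_tF(t)^q<\infty$. Put $H(w)=\sum_t\min\{F(t),w^\beta\}^q$. We claim that
$$H(w)=o\big(w^{(3-d)/2}\big)\qquad\text{as }w\to0.\tag{8}$$
For $d\ge3$, this follows from dominated convergence.

For $d=2$, fix $a>0$. We have $F(t)\le at^{-1/p}$ for all but finitely many $t$, and $q>p$. Splitting the sum at $t=(a/w^\beta)^p$ gives
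$$H(w)\le O_a(w^{\beta q})+C_\beta a^pw^{\beta(q-p)}.$$
Since $\beta(q-p)=\frac12$ and $a$ is arbitrary, (8) follows.

Now suppose that the minimizers of $f$ include a cap. That cap contains $\Omega(w^{-(d-1)/2})$ disjoint caps of depth $w$, whose efforts sum to at most $H(w)$. By (8), one of them has $\mathbb E_fW_C=o(w)$.

Markov's inequality and Lemma E.1 give the following. For each $\sigma\in(0,1)$, there is a convex $g$ with $\|g-f\|_\infty+\|g-f\|_\beta\le\sigma$, whose minimizers include a cap, and on which the learner respects $F$ with probability at most $2\sigma$.

**One loss for all times.** Start from $f_0=0$. At stage $n\ge1$, apply the preceding statement to $f_{n-1}$, with a tolerance $\sigma_n\le2^{-n-1}$. Use the envelope that equals $\max\{2,2F(1)\}$ for $t<n$ and $2F(t)$ for $t\ge n$. It satisfies the same hypotheses as $F$.

This gives $f_n\in\mathcal F_\beta$ and a finite $T_n\ge n$ with
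$$\mathbb P_{f_n}(\Delta_t\le2F(t)\text{ for all }n\le t\le T_n)\le1/n.$$
Choose the later tolerances so that $\sum_{k>n}\sigma_k\le\min\{F(T_n)/2,\ 1/(n\sqrt{T_n})\}$.

The increments are summable in both norms, so $f_n$ converges to some $f\in\mathcal F_\beta$. Gaps under $f$ and $f_n$ differ by at most $F(T_n)$. By (2), their laws over $T_n$ rounds differ by at most $1/n$ in total variation. Hence
$$\mathbb P_f(\Delta_t\le F(t)\text{ for all }t\ge n)\le2/n.$$
These events increase with $n$, so they all have probability zero. ∎

### E.3 Proof of Theorem 5.2

Put $F(t)=At^{-\kappa}$. Since $q\kappa>1$, Lemma E.1 applies. Suppose, for a contradiction, that $\lambda:=q\kappa/\rho>2$. All limits below are as $w\to0$.

**Step 1: a random loss.** Take $J=\Theta(w^{-1/2})$ disjoint caps $C(v_j,2w)$, and set
$$u_j(x)=\Big(\frac{\langle v_j,x\rangle-1+2w}{2w}\Big)_+^\beta\in[0,1].$$
Let $I=\lceil\log^2(1/w)\rceil$ and $\gamma_0=0$. For $1\le i\le I$, define $n_i$, $\gamma_i$ and $t_i$ by
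$$n_i=\frac{2^iw^{-2\beta}}I,\qquad\gamma_i=\frac{2^{-i/2}w^\beta}I,\qquad At_i^\rho=\frac{J\gamma_in_i}{I^3}.$$
Note that $\gamma_i^2n_i=I^{-3}$.

Give each cap an independent uniform type $\iota_j\in\{0,\dots,I\}$, and put $f=\sum_j\gamma_{\iota_j}u_j$. A cap that meets a segment contains one of its endpoints. So at most two summands are nonzero on any segment, and $\|f\|_\beta=O(1/I)\le\frac12$.

Define the load $U_j(t)=\sum_{s\le t}u_j(x_s)$. Since $\min f=0$, we have $R_t=\sum_j\gamma_{\iota_j}U_j(t)$. Let $\tau_{j,i}$ be the first round with $U_j\ge n_i$, or $\infty$ if there is none.

**Step 2: small regret delays visits, even to flat caps.** Let $E_{j,i}$ be the event that
$$\tau_{j,i}\le t_i\quad\text{and}\quad\sum_{j'\ne j}\gamma_{\iota_{j'}}U_{j'}(\tau_{j,i})\le At_i^\rho.$$
At most $J/I^3+1$ caps of type $i$ can satisfy $E_{j,i}$. Indeed, when the last of them reaches load $n_i$, each of the others has contributed at least $\gamma_in_i$ to the sum. Therefore
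$$\frac1J\sum_j\mathbb P(E_{j,i}\mid\iota_j=i)\le(I+1)\big(I^{-3}+J^{-1}\big).$$

Fix the other types, and change $\iota_j$ from $i$ to $0$. Stop at $\min\{\tau_{j,i},\lceil t_i\rceil\}$. By (2), the divergence is at most $\gamma_i^2n_i/2$, so the probability of $E_{j,i}$ changes by at most $I^{-3/2}$. Summing over $i$ gives
$$\frac1J\sum_j\mathbb P\Big(\bigcup_iE_{j,i}\ \Big|\ \iota_j=0\Big)=o(1).$$

Fix $j$ and a realization $f$ with $\iota_j=0$ for which this probability is $o(1)$. When the regret guarantee holds, $\tau_{j,i}\le t_i$ implies $E_{j,i}$. So with probability at least $2/3-o(1)$,
$$\tau_{j,i}>t_i\qquad\text{for all }1\le i\le I.\tag{9}$$

**Step 3: delayed visits give too little effort.** The inner cap $C=C(v_j,w)$ consists of minimizers of $f$. Each visit to it adds at least $2^{-\beta}$ to $U_j$. On the event (9), split $W_C$ into three parts.

- Before $\tau_{j,1}$, the effort is at most $2^\beta n_1w^{\beta q}=O(w/I)$.
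- From $\tau_{j,i}$ until just before $\tau_{j,i+1}$, it is at most $2^\beta n_{i+1}A^qt_i^{-q\kappa}$. Since $At_i^\rho=J\sqrt{n_i}\,I^{-9/2}$, this is $I^{O(1)}J^{-\lambda}n_i^{1-\lambda/2}$. The sum over $i<I$ is at most $I^{O(1)}w^{\lambda/2}$.
- From $\tau_{j,I}\ge n_I\ge2^I$ onward, it is $O(2^{-I(q\kappa-1)})$.

Each part is $o(w)$. Lemma E.1 with $\sigma=1/6$ now gives $g\in\mathcal F_\beta$ on which the learner respects $F$ with probability at most $1/3+1/6+o(1)<2/3$. This is a contradiction. ∎

## F Proof of Theorem 2.2

**Achievability.** For $d\ge3$ we have $\kappa^\star=1/q$, and Theorem 3.2 applies. For $d\le2$ we have $\kappa^\star=1/p$, and Theorem 4.1 applies. There $p-1=1$ when $d=1$, and $p-1=(2\beta+1)/(2\beta)$ when $d=2$.

**Necessity.** Consider the losses $\pm\theta\langle e_1,\cdot\rangle$ with $\theta=1/(4\sqrt T)$. The two gaps of any arm sum to $2\theta$. By (2), the two laws over $T$ rounds are within total variation $1/4$. So each of the events $\Delta_T\ge\theta$ and $R_T\ge\theta T$ has probability at least $3/8$ under one of the two losses. This forces $\kappa\le\frac12$ and $\rho\ge\frac12$ in every dimension.

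For $d\ge2$, Theorem 5.1 excludes $\kappa>\kappa^\star$.

Finally, let $d=2$ and $\frac12\le\rho<q\kappa/2$. Then $\kappa>1/q$. Decreasing $\kappa$ and increasing $\rho$ slightly absorbs the logarithms and preserves both strict inequalities. Theorem 5.2 then excludes the pair. ∎
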